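# Degrees of Freedom and Independent Signals: Approximate Nonlinear Diagonalisation of Channels under Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do the degrees of freedom of a channel $T:X\to Y$ between normed spaces count signals that can actually be exchanged? In general they do not. We prove that they do when $X^*$ and $Y$ have cotype 2 and $T$ is a norm limit of finite rank operators, up to an arbitrarily small fraction of the count and a constant factor in the noise level. This covers every compact channel from $L^p$ to $L^q$ with $1\le q\le2\le p\le\infty$. The main theorem replaces singular vectors by two continuous nonlinear maps that diagonalise the channel to any prescribed accuracy. All constants depend only on the cotype constant and the tolerances. For these channels we deduce that the approximation, Kolmogorov, Gelfand and manifold numbers are equivalent up to a factor $1-\eta$ in the index. We also determine the $\epsilon$-capacity up to a factor $1\pm\eta$ and a constant change of level, and obtain duality of metric entropy. Cotype 2 is necessary if the diagonalisation is to hold for all finite rank channels from $\ell^2(X)$ to $\ell^2(Y)$.

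## I. Introduction

The question studied in this paper is how many independent signals a linear channel can carry when the transmitter constraint and the noise are measured in norms without an inner product.

Between Hilbert spaces the singular value decomposition gives the answer. It counts the usable sub-channels, and it also supplies the functions to transmit. Somaraju and Trumpf [1] extended the count to normed spaces by defining degrees of freedom at level $\epsilon$ and generalised singular values, which are the Kolmogorov numbers of the channel [2]. Their examples include a peak constraint at the transmitter and an $L^1$ distance at the receiver. They interpret the degrees of freedom as the number of independent signals, and they leave open how to generalise the transmitting functions. Their definition yields only an upper bound on the number of signals. We prove a matching achievability result for a class of spaces that contains both of these examples.

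For arbitrary spaces, Ullrich [3] recently proved that any two $n$-th $s$-numbers differ by a factor of at most $en$, and that this order is sharp. Comparisons between approximation and entropy numbers without such a loss were obtained by Gordon, König and Schütt [4] when $X$ and $Y^*$ have type 2. That assumption is stronger than ours and excludes both $X=L^\infty$ and $Y=L^1$. Related volume and entropy estimates under weak cotype 2, notably when the other space is Hilbertian, are due to Milman and Pisier [5] and to Pajor and Tomczak-Jaegermann [6].

Our assumption is that of Pisier's extension [7] of Grothendieck's theorem, which factors $T$ through a Hilbert space with norm comparable to $\|T\|$. That theorem concerns the first singular value. Ours is a counterpart for the $n$-th.

Formulas for metric entropy in terms of widths are classical for ellipsoids [8]; see [9] for band-limited signals under bounded noise. Duality of metric entropy is known when one space is Hilbertian [10] or $K$-convex [11], and a recent preprint gives counterexamples in general [12]. Neither $L^\infty$ nor $L^1$ is $K$-convex. To our knowledge, the results below are new already for operators from $L^\infty$ to $L^1$.

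### A. Channel Model

Let $X$ and $Y$ be real normed spaces of transmitter and receiver functions. Complex spaces are regarded as real. The transmitter sends $x$ from the closed unit ball $B_X$, and the receiver observes $Tx+z$, where $z$ is arbitrary subject to $\|z\|\le\epsilon$. We write $B^k$ for the Euclidean unit ball of $\mathbb R^k$, with norm $|u|$ and inner product $u\cdot v$.

A normed space $Z$ has *cotype 2 with constant* $\kappa\ge1$ if
$$\sum_i\|z_i\|^2\le\kappa^2\,\mathbb E\Big\|\sum_i g_iz_i\Big\|^2$$
for all finite families in $Z$, where the $g_i$ are independent standard Gaussian variables.

**Definition 1.1.** The channel $T:X\to Y$ is *$\kappa$-admissible* if $X^*$ and $Y$ have cotype 2 with constant $\kappa$, and $T$ is a norm limit of bounded finite rank operators.

Every compact operator from $L^p$ to $L^q$ with $1\le q\le2\le p\le\infty$ is admissible with an absolute $\kappa$.

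### B. Outline

Section II defines the number of independent signals and gives two examples. Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. Motivation

Following [1], the *number of degrees of freedom* $\mathcal N(\epsilon)$ is the least dimension of a subspace $F\subset Y$ such that $\operatorname{dist}(Tx,F)\le\epsilon$ for all $x\in B_X$. The *generalised singular values* and the *approximation numbers* are
$$\epsilon_n(T)=\inf_{\dim F<n}\ \sup_{x\in B_X}\operatorname{dist}(Tx,F),\qquad a_n(T)=\inf_{\operatorname{rank}S<n}\|T-S\|.$$
Clearly $\epsilon_n\le a_n$, and
$$\#\{n:\epsilon_n>\epsilon\}\le\mathcal N(\epsilon)\le\#\{n:\epsilon_n\ge\epsilon\}.\tag{1}$$

Between Hilbert spaces, the first $n$ pairs of singular vectors give linear contractions $\phi:\mathbb R^n\to X$ and $\psi:\mathbb R^n\to Y^*$ with
$$\langle T\phi(u),\psi(v)\rangle=\epsilon_n\,u\cdot v.\tag{2}$$
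Thus $n$ real parameters can be conveyed as soon as the noise is small compared with $\epsilon_n$. This property makes sense in any normed space.

**Definition 2.1.** For $0<\delta\le\frac12$, the *number of independent signals* $\mathcal S_\delta(\epsilon)$ is the largest $k\ge0$ for which there are a continuous modulator $\phi:B^k\to B_X$ and a demodulator $\Delta:Y\to\mathbb R^k$ with
$$|\Delta(T\phi(u)+z)-u|\le\delta\qquad\text{for all }u\in B^k,\ \|z\|\le\epsilon.$$

Any such modulator satisfies
$$\|Tx(u)\|>\epsilon\quad\text{for }|u|=1,\qquad\text{where }x(u)=\tfrac12(\phi(u)-\phi(-u)).\tag{3}$$
Otherwise the midpoint of $T\phi(u)$ and $T\phi(-u)$ would have to be decoded close to both $u$ and $-u$.

### A. Examples

The first example shows that some assumption on the norms is needed. The second shows that linear modulation can fail even for admissible channels.

**Example 2.1.** Let $T$ be the identity from $\ell^1_{2n}$ to $\ell^2_{2n}$, and let $\epsilon<1/\sqrt2$. If $\dim F\le n$, the squared distances of the coordinate vectors from $F$ sum to at least $n$. Hence $\mathcal N(\epsilon)>n$.

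On the other hand, $\mathcal S_\delta(\epsilon)\le\epsilon^{-2}$ for every $n$. By (3), $x(u)$ has between $1$ and $d=\lfloor\epsilon^{-2}\rfloor$ coordinates of modulus greater than $\epsilon^2$. Replace each coordinate $t$ by $\operatorname{sgn}(t)(|t|-\epsilon^2)_+$ and apply a Vandermonde matrix with $d$ rows and distinct nodes. This gives an odd continuous map from the sphere of $\mathbb R^k$ to $\mathbb R^d\setminus\{0\}$. The Borsuk–Ulam theorem gives $k\le d$.

**Example 2.2.** Let $T$ be the identity from $\ell^\infty_{2n}$ to $\ell^1_{2n}$. Here $\epsilon_j=2n-j+1$ for $j\le2n$ [13, Ch. VI], so $\mathcal N(cn)\ge n$ for $0<c\le1$.

Every $k$-dimensional subspace contains an $x\ne0$ with $\|x\|_\infty\ge\sqrt{k/(2n)}\,|x|$, namely the longest orthogonal projection of a coordinate vector. For this vector, $\|x\|_1\le2nk^{-1/2}\|x\|_\infty$. By (3), a linear modulator conveys fewer than $4/c^2$ parameters at level $cn$, however large $n$ is.

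## III. Main Results

Throughout, $\eta,\delta\in(0,\frac12]$.

### A. Nonlinear Diagonalisation

The main theorem restores (2), approximately, by allowing $\phi$ and $\psi$ to be nonlinear.

**Theorem 3.1.** There is an absolute constant $C_0$ with the following property. Let $T$ be $\kappa$-admissible and let $0<\epsilon\le a_n(T)$. Put
$$A=A(\kappa,\eta,\delta)=C_0\,\kappa^2\eta^{-5}\log^2\frac{\kappa}{\eta\delta},\qquad\sigma=\frac\epsilon A,\qquad k=\lceil(1-\eta)n\rceil.$$
Then there are odd continuous maps $\phi:B^k\to B_X$ and $\psi:B^k\to B_{Y^*}$ such that, for all $u,v\in B^k$,
$$\big|\langle T\phi(u),\psi(v)\rangle-\sigma\,u\cdot v\big|\le\delta\sigma\tag{4}$$
and $\|T\phi(u)\|\le\epsilon$.

The loss $A$ does not depend on $n$, on the dimensions of the spaces, or on how the singular values decay.

The *Gelfand number* $c_n(T)$ is the infimum of $\|T|_Z\|$ over closed subspaces $Z$ of codimension less than $n$. The *manifold number* $\mu_n(T)$ is the infimum of $\sup_{x\in B_X}\|Tx-\Phi(\Psi(x))\|$ over continuous maps $\Psi:B_X\to\mathbb R^{n-1}$ and $\Phi:\mathbb R^{n-1}\to Y$ (cf. [14]).

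**Corollary 3.1.** Let $T$ be $\kappa$-admissible and $k=\lceil(1-\eta)n\rceil$. Then each of $\epsilon_k(T)$, $c_k(T)$ and $\mu_k(T)$ lies in the interval
$$\Big[\frac{a_n(T)}{2A(\kappa,\eta,1/2)},\ a_k(T)\Big].$$

### B. Degrees of Freedom and Independent Signals

**Theorem 3.2.** Let $T$ be $\kappa$-admissible and $C=4A(\kappa,\eta,\delta/4)/\delta$. Then for all $0<\epsilon'<\epsilon$,
$$(1-\eta)\,\mathcal N(C\epsilon)\le\mathcal S_\delta(\epsilon)\le\mathcal N(\epsilon').$$
The upper bound holds for every compact channel.

In particular, suppose the singular values have the step-like behaviour discussed in [1], with $\mathcal N$ constant on $[\epsilon/2,C\epsilon]$. Then that constant is the number of independent signals, to within a fraction $\eta$.

### C. Capacity

The *$\epsilon$-capacity* $\mathcal C_T(\epsilon)$ is the logarithm of the largest number of points of $TB_X$ at mutual distances greater than $2\epsilon$. It measures the information that one use of the channel conveys without error. Write $\log^+=\max(\log,0)$.

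**Theorem 3.3.** There is a constant $C=C(\kappa,\eta)$ such that, for every $\kappa$-admissible $T$ and every $\epsilon>0$,
$$(1-\eta)\sum_n\log^+\frac{\epsilon_n(T)}{C\epsilon}\ \le\ \mathcal C_T(\epsilon)\ \le\ (1+\eta)\sum_n\log^+\frac{C\epsilon_n(T)}{\epsilon}.$$
The same bounds hold with $a_n(T)$ in place of $\epsilon_n(T)$. The upper bound holds for every compact channel.

Up to these tolerances, the capacity is that of parallel scalar channels with gains $\epsilon_n(T)$. The upper bound follows a classical argument of Lorentz [15]. The lower bound is the new part.

**Corollary 3.2.** There is a constant $C=C(\kappa,\eta)$ such that, for every $\kappa$-admissible $T$ and every $\epsilon>0$,
$$\mathcal C_{T^*}(C\epsilon)\le(1+\eta)\,\mathcal C_T(\epsilon)\qquad\text{and}\qquad\mathcal C_T(C\epsilon)\le(1+\eta)\,\mathcal C_{T^*}(\epsilon).$$

### D. Necessity of Cotype 2

Let $\ell^2(X)$ be the space of sequences in $X$ with norm $(\sum\|x_i\|^2)^{1/2}$. It describes a transmitter that shares one power budget among many time slots. If $X^*$ and $Y$ have cotype 2, then so do $\ell^2(X)^*$ and $\ell^2(Y)$. Theorem 3.1 therefore applies to channels between these sequence spaces, and in this form it has a converse.

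**Theorem 3.4.** Let $X$ and $Y$ be nonzero Banach spaces. Suppose there is a constant $A>0$ such that, for every finite rank $T:\ell^2(X)\to\ell^2(Y)$ and every $n$, there are maps $\phi,\psi$ into the unit balls satisfying (4) with $k=\lceil3n/4\rceil$, $\delta=\frac14$ and $\sigma=a_n(T)/A$. Then $X^*$ and $Y$ have cotype 2.

## IV. Conclusion

For admissible channels, the degrees of freedom of [1] have the operational meaning proposed there. Up to the stated tolerances they count the real parameters that can be conveyed, and the generalised singular values determine the zero-error capacity. The modulator must in general be nonlinear. We have not optimised the constant $A$, and we do not know whether (4) can be made exact with a loss independent of $n$.

## Appendix: Proofs of Theorems

In the lemmas and in the proofs of Theorems 3.1 and 3.4, $C$ denotes absolute constants that may change from line to line. A *body* is a compact, convex, symmetric subset $D\subset\mathbb R^N$ with nonempty interior, and $\|\cdot\|_D$ is the norm with unit ball $D$. Let $g$ be a standard Gaussian vector with law $\gamma$, and put $\ell(D)=(\mathbb E\|g\|_D^2)^{1/2}$.

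We use the following standard facts; see [16], [17], and [18] for (G5).

- **(G1) Anderson's inequality.** $\gamma(D+x)\le\gamma(D)$ for all $x$. Consequently, $\gamma(\Lambda D)\ge\gamma(D)$ if $\Lambda$ is diagonal with entries at least $1$.
- **(G2) Gaussian isoperimetry.** If $b\ge0$ and $\gamma(D)\ge\frac12e^{-b}$, then $\gamma(D+\sqrt{2b}\,B^N)\ge\frac12$.
- **(G3) Comparison of moments.** If $\gamma(D)\ge\frac12$, then $\ell(D)\le C$.
- **(G4) Dual Sudakov inequality.** For $r>0$, the ball $rB^N$ is covered by at most $\exp(Cr^2\ell(D)^2)$ translates of $D$.
- **(G5) Pajor–Tomczak-Jaegermann inequality.** For every real $j>0$ there is a subspace $F$ with $\dim F\le j$ and $B^N\subset F+C\ell(D)j^{-1/2}D$.

### Theorem 3.1 (nonlinear diagonalisation)

*Proof Outline:* Lemma A.1 chooses coordinates in which the channel becomes an inner product, after its strong directions are stretched. Lemma A.2 shows that a Gaussian vector lies close to a bounded multiple of each unit ball. Lemma A.3 shows that this survives the stretching, however large it is. Lemma A.4 passes from a Gaussian vector to every vector of a large subspace. This needs a correction at the transmitter and another at the receiver, and we place them in orthogonal subspaces so that they do not interact.

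The first lemma is a variational choice of coordinates in the manner of Lewis [19]. A similar truncated logarithmic potential appears in Nikolov [20].

**Lemma A.1.** Let $T:X\to Y$ be invertible, with $\dim X=N$, and let $0<m<N$. There are linear identifications of $X$ and $Y^*$ with $\mathbb R^N$, and positive numbers $s_1,\dots,s_N,\tau$, such that with $w_i=\min(1,s_i/\tau)$:

1. $\langle Tx,y\rangle=\sum s_ix_iy_i$.
2. $\sum w_i=m$, and $\sum w_ix_i^2\le2m$ for all $x\in B_X\cup B_{Y^*}$.
3. The identity matrix $I$ lies in $\operatorname{conv}\{xx^{\mathsf T}:x\in K\}$, both for $K=B_X$ and for $K=B_{Y^*}$.

*Proof.* Begin with arbitrary coordinates. Let $\mathcal Q=\operatorname{conv}\{xx^{\mathsf T}:x\in B_X\}$, fix a positive definite $Q_0\in\mathcal Q$, and put $\mathcal Q'=\frac12(\mathcal Q+Q_0)\subset\mathcal Q$. Define $\mathcal P'$ in the same way from $B_{Y^*}$. Both sets are compact and consist of positive definite matrices.

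For $(P,Q)\in\mathcal P'\times\mathcal Q'$, let $s_i>0$ be the singular values of $P^{1/2}TQ^{1/2}$. Their squares are the eigenvalues of $QT^{\mathsf T}PT$, so they do not depend on the coordinates. Let $f(t)=t$ for $t\le1$ and $f(t)=1+\log t$ for $t\ge1$, and set
$$\Psi(P,Q,\tau)=m\log\tau+\sum_if(s_i/\tau).$$
We have $\tau\,\partial_\tau\Psi=m-\sum\min(1,s_i/\tau)$. Hence $\Psi$ has a unique minimiser in $\tau>0$. It is characterised by $\sum w_i=m$ and depends continuously on $(P,Q)$.

Choose $(P,Q)$ to maximise $\min_\tau\Psi$. By the singular value decomposition, we may change coordinates so that $P=Q=I$ and $T=S=\operatorname{diag}(s_i)$. It remains to prove the inequality in part 2.

Write $I=\frac12(Q_1+Q_0)$ with $Q_1\in\mathcal Q$, so that $Q_1\preceq2I$. For $x\in B_X$ and $0\le t\le1$, the matrix $Q(t)=I+\frac t2(xx^{\mathsf T}-Q_1)$ lies in $\mathcal Q'$. With $h(\lambda)=f(\sqrt\lambda)$,
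$$\Psi(I,Q(t),\tau)=m\log\tau+\operatorname{tr}h\big(SQ(t)S/\tau^2\big).$$
This is continuously differentiable in $(t,\tau)$, and $\lambda h'(\lambda)=\frac12\min(1,\sqrt\lambda)$. The minimiser in $\tau$ is unique and continuous, so the derivative of the minimum is the partial derivative in $t$. Maximality at $t=0$ gives
$$\tfrac14\sum_iw_i\big(x_i^2-(Q_1)_{ii}\big)\le0.$$
Therefore $\sum w_ix_i^2\le2m$. The same argument applies to $B_{Y^*}$. ∎

In these coordinates define
$$(x,y)_w=\frac1{2m}\sum_iw_ix_iy_i,\qquad r=\sqrt{2m},\qquad\alpha=2m\tau,\qquad\Lambda=\operatorname{diag}\big(\max(1,s_i/\tau)\big).$$
Let $|\cdot|_w$ and $\mathcal E$ be the norm and unit ball of this inner product. Then $B_X$ and $B_{Y^*}$ lie in $\mathcal E$, and
$$\langle Tx,y\rangle=\alpha(\Lambda x,y)_w,\qquad\|Tx\|\le\alpha|\Lambda x|_w.\tag{5}$$
Call an index *strong* if $w_i=1$. There are at most $m$ strong indices. Deleting their terms from $\sum s_ix_iy_i$ leaves a form bounded by $\alpha$ on $\mathcal E\times\mathcal E$. Hence
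$$a_n(T)\le\alpha\qquad\text{for }n>m.\tag{6}$$
Let $\mathcal E_0$ be the set of points of $\mathcal E$ whose strong coordinates vanish. Then
$$rB^N\subset\mathcal E\subset\mathcal E_0+rB^N,\qquad\Lambda\mathcal E_0=\mathcal E_0.\tag{7}$$

The next lemma uses the smoothing method behind Pisier's factorisation theorem and his estimate of the Rademacher projection [7], [17].

**Lemma A.2.** Let $K\subset\mathcal E$ be a body with $I\in\operatorname{conv}\{xx^{\mathsf T}:x\in K\}$. Suppose the dual of $(\mathbb R^N,\|\cdot\|_K)$ has cotype 2 with constant $\kappa$. Then for every integer $L\ge1$, the body $D_L=L(K+2^{-L}\mathcal E)$ satisfies $\ell(D_L)\le3\kappa$.

*Proof.* Write $I=\sum_j\lambda_jx_jx_j^{\mathsf T}$ as a finite convex combination with $x_j\in K$. If $h=(h_j)$ is standard Gaussian, so is $g=\sum h_j\sqrt{\lambda_j}\,x_j$. For vectors $z_j$ in the dual space,
$$\Big|\sum_j\sqrt{\lambda_j}\,z_j(x_j)\Big|\le\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le\kappa\Big(\mathbb E\Big\|\sum_jh_jz_j\Big\|^2\Big)^{1/2}.$$
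By the Hahn–Banach theorem there is an $\mathbb R^N$-valued function $f(h)$ with $\mathbb E\|f\|_K^2\le\kappa^2$ and $\mathbb E\,h_jf=\sqrt{\lambda_j}\,x_j$. In its Hermite expansion $f=\sum_{d\ge0}f_d$, the term of degree one is $f_1=g$.

For $|t|\le1$ and an independent copy $h'$ of $h$, Mehler's formula reads
$$U_tf:=\mathbb E_{h'}f\big(th+\sqrt{1-t^2}\,h'\big)=\sum_dt^df_d.$$
By Jensen's inequality, $\mathbb E\|U_tf\|_K^2\le\kappa^2$.

Bernstein's inequality gives $|p'(0)|\le2L\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $L$. So there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2L$, with $\int p\,d\nu=p'(0)$ for these polynomials. For $d>L$ we have $|\int t^d\,d\nu|\le L2^{-L}$.

Put $x=\int U_tf\,d\nu(t)$. Then $\mathbb E\|x\|_K^2\le4L^2\kappa^2$. By orthogonality of the $f_d$ and the inclusion $K\subset\mathcal E$,
$$\mathbb E|g-x|_w^2\le L^24^{-L}\,\mathbb E|f|_w^2\le L^24^{-L}\kappa^2.$$
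Finally, $\|g\|_{D_L}\le L^{-1}\max(\|x\|_K,2^L|g-x|_w)$, so $\ell(D_L)^2\le5\kappa^2$. ∎

**Lemma A.3.** Under the assumptions of Lemma A.2, $\ell\big(L(\Lambda K+2^{-L}\mathcal E)\big)\le C\kappa$.

*Proof.* We first remove the error in the strong coordinates, since $\Lambda$ would amplify it. Put $b_L=\kappa^2r^2L^24^{-L}$. Lemma A.2 gives $\ell\big(\frac14(2^LK+\mathcal E)\big)\le12\kappa L2^{-L}$. By (G4) and (7), $rB^N$ is covered by at most $\exp(Cb_L)$ translates of
$$\tfrac14\big(2^LK+\mathcal E_0+rB^N\big).$$
Apply the same statement with $L+1$ to the remaining copy of $rB^N$, then with $L+2$, and so on. Note that $\sum_{j\ge0}b_{L+j}\le Cb_L$. After $p$ steps, $rB^N$ is therefore covered by at most $\exp(Cb_L)$ translates of
$$\sum_{j<p}4^{-j-1}\big(2^{L+j}K+\mathcal E_0\big)+4^{-p}rB^N\ \subset\ 2^{L-1}K+\mathcal E_0+4^{-p}rB^N.$$
For large $p$ this set lies in $2^LK+\mathcal E_0$.

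Put $D^0=L(K+2^{-L}\mathcal E_0)$. By (7), $D_L\subset D^0+L2^{-L}rB^N$, so $D_L$ is covered by at most $\exp(Cb_L)$ translates of $2D^0$. Chebyshev's inequality gives $\gamma(5\kappa D_L)\ge\frac12$. Using both parts of (G1),
$$\gamma(10\kappa\Lambda D^0)\ge\gamma(10\kappa D^0)\ge\tfrac12\exp(-Cb_L).$$
By (G2), the set $10\kappa\Lambda D^0+C\kappa L2^{-L}rB^N$ has measure at least $\frac12$. By (7) it lies in $C\kappa L(\Lambda K+2^{-L}\mathcal E)$. Now apply (G3). ∎

**Lemma A.4.** Let $m\ge\frac12$ and $0<\theta\le\frac1{26}$. Let $K_1,K_2$ be bodies with $\ell(K_i)\le\beta$. Then there are subspaces $V,F_1,F_2$, mutually orthogonal for $(\cdot,\cdot)_w$, such that $\dim V\ge(1-12\theta)m$ and
$$V\cap\mathcal E\subset F_i+C\beta\theta^{-5/2}K_i\qquad(i=1,2).$$

*Proof.* Put $M=\lceil(m+1)/\theta\rceil\le4m/\theta$. Let $G$ be an $N\times M$ matrix with independent centred Gaussian entries of variance $1/M$, and let $Z=G^{\mathsf T}\operatorname{diag}(w_i)\,G$. The rows of $G$ satisfy $\mathbb E(G_i\cdot G_j)^2=1/M$ for $i\ne j$, and $\mathbb E|G_i|^4=1+2/M$. Hence
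$$\mathbb E\operatorname{tr}Z=m,\qquad\mathbb E\operatorname{tr}Z^2=\frac{m^2}M+\Big(1+\frac1M\Big)\sum_iw_i^2\le(1+\theta)m.$$

Let $J$ be the number of eigenvalues of $Z$ that are at least $\theta^2$. The inequality $\mathbf 1_{\{\lambda\ge\theta^2\}}\ge2\lambda-\lambda^2-2\theta^2$ gives $\mathbb EJ\ge(1-9\theta)m$. Since $J\le M$,
$$\mathbb P\big(J\ge(1-10\theta)m\big)\ge\theta m/M\ge\theta^2/4.$$
For an independent standard Gaussian $h\in\mathbb R^M$ we have $\mathbb E\|Gh\|_{K_i}^2=\ell(K_i)^2$. By Markov's inequality, $\sum_i\mathbb E_h\|Gh\|_{K_i}^2$ exceeds $16\beta^2/\theta^2$ with probability at most $\theta^2/8$. We can therefore fix $G$ such that
$$J\ge(1-10\theta)m,\qquad\mathbb E_h\|Gh\|_{K_i}^2\le16\beta^2/\theta^2\quad(i=1,2).$$

Let $v_1,\dots,v_J$ be orthonormal eigenvectors of $Z$ with eigenvalues $\lambda_j\ge\theta^2$. The vectors $(2m/\lambda_j)^{1/2}Gv_j$ are orthonormal for $(\cdot,\cdot)_w$. Let $E$ be their span, equipped with this inner product.

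A standard Gaussian vector of $E$, or of any subspace of $E$, has the form $Gh'$, where $h'$ is centred Gaussian with covariance at most $2m\theta^{-2}I$. By Jensen's inequality, the root mean square of its $K_i$-norm is at most $6\beta\sqrt m\,\theta^{-2}$.

Apply (G5) in $E$ to $K_1\cap E$, with $j=\theta m$. This gives $F_1\subset E$. Let $E_1$ be the orthogonal complement of $F_1$ in $E$, and apply (G5) in $E_1$ to $K_2\cap E_1$ with the same $j$. This gives $F_2\subset E_1$. Take $V$ to be the orthogonal complement of $F_2$ in $E_1$. ∎

*Proof of Theorem 3.1.*

**Part a: Reduction to finite dimensions.** We take $C_0\ge1$, so that $A\ge1$. Choose a finite rank $T_0$ with $\|T-T_0\|\le\delta\sigma/4\le\epsilon/8$. It induces an invertible operator $T_1$ from $X_1=X/\ker T_0$ onto $Y_1=T_0X$, and
$$a_n(T_1)\ge a_n(T_0)\ge\epsilon/2.$$
In particular $N=\dim X_1\ge n$. The spaces $X_1^*$ and $Y_1$ are subspaces of $X^*$ and $Y$, so they have cotype 2 with constant $\kappa$.

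Put $\theta=\eta/13$ and $m=(1-\theta)n$, and apply Lemma A.1 to $T_1$. By (6), $\alpha\ge\epsilon/2$.

**Part b: Construction for each point.** For an integer $L\ge1$ put
$$K_1=L\big(\Lambda B_{X_1}+2^{-L}\mathcal E\big)\cap\mathcal E,\qquad K_2=L\big(B_{Y_1^*}+2^{-L}\mathcal E\big)\cap\mathcal E.$$
Since $\ell(\mathcal E)^2=\frac12$, Lemmas A.2 and A.3 give $\ell(K_i)\le C\kappa$. Lemma A.4 thus applies with a dilation factor $R=C\kappa\theta^{-5/2}\ge1$ that does not depend on $L$.

Take the least $L$ with $3R^2L2^{-L}\le\delta/4$. Then $L\le C\log(\kappa/(\eta\delta))$, so $A\ge4R^2L^2$ if $C_0$ is large enough. Let $V,F_1,F_2$ be the subspaces of Lemma A.4. Since $\dim V\ge(1-13\theta)n$, we may identify $\mathbb R^k$ isometrically with a subspace of $(V,|\cdot|_w)$.

For each $u\in B^k$ choose $\xi_u\in RK_1\cap(u+F_1)$ and $\zeta_u\in RK_2\cap(u+F_2)$. The three subspaces are orthogonal, so
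$$(\xi_u,\zeta_v)_w=u\cdot v.$$
By the definition of $K_i$, we have $|\xi_u|_w,|\zeta_v|_w\le R$, and there are $x_u\in B_{X_1}$ and $y_v\in B_{Y_1^*}$ with
$$|\xi_u-RL\Lambda x_u|_w\le RL2^{-L},\qquad|\zeta_v-RLy_v|_w\le RL2^{-L}.$$
As $L2^{-L}\le1$, it follows that
$$\big|R^2L^2(\Lambda x_u,y_v)_w-u\cdot v\big|\le3R^2L2^{-L}\le\frac\delta4,\qquad|\Lambda x_u|_w\le\frac2L.\tag{8}$$

The number $\lambda=\sigma R^2L^2/\alpha$ is at most $\frac12$, so $\lambda x_u$ has a representative $\hat x_u\in B_X$. Extend $y_v$ to a functional $\hat y_v\in B_{Y^*}$. By (5), (8) and the choice of $T_0$,
$$\big|\langle T\hat x_u,\hat y_v\rangle-\sigma\,u\cdot v\big|\le\frac{\delta\sigma}2,\qquad\|T\hat x_u\|\le2\sigma R^2L+\frac\epsilon8\le\epsilon.$$

**Part c: Continuity and oddness.** Choose finitely many points $u_a\in B^k$ and a continuous partition of unity $(p_a)$ on $B^k$ such that $p_a(u)=0$ unless $|u-u_a|\le\delta/4$. Put
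$$\phi_0(u)=\sum_ap_a(u)\,\hat x_{u_a},\qquad\psi_0(v)=\sum_bp_b(v)\,\hat y_{u_b}.$$
Whenever $p_a(u)p_b(v)>0$, we have $|u_a\cdot u_b-u\cdot v|\le\delta/2$. Hence $\phi_0$ and $\psi_0$ map into the unit balls and satisfy both required inequalities. By convexity and bilinearity, so do their odd parts $\phi(u)=\frac12(\phi_0(u)-\phi_0(-u))$ and $\psi(v)=\frac12(\psi_0(v)-\psi_0(-v))$. ∎

### Corollary 3.1 (equivalence of the widths)

*Proof.* The upper bounds follow from the definitions. For the lower bounds assume $a_n>0$, and apply Theorem 3.1 with $\epsilon=a_n$ and $\delta=\frac12$. Then $\langle T\phi(u),\psi(u)\rangle\ge\sigma/2$ for $|u|=1$. We use the Borsuk–Ulam theorem on this sphere three times.

If $\dim F<k$, then some $\psi(u)$ vanishes on $F$, and so $\operatorname{dist}(T\phi(u),F)\ge\sigma/2$. If $\operatorname{codim}Z<k$, then some $\phi(u)$ lies in $Z$, and so $\|T|_Z\|\ge\sigma/2$. If $\Psi:B_X\to\mathbb R^{k-1}$ is continuous, then $\Psi(\phi(u))=\Psi(-\phi(u))$ for some $u$. The error at one of these two inputs is at least $\|T\phi(u)\|\ge\sigma/2$. ∎

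### Theorem 3.2 (number of independent signals)

*Proof.* For the lower bound we may assume that $n=\mathcal N(C\epsilon)\ge1$. By (1), $a_n\ge C\epsilon$. Apply Theorem 3.1 at level $C\epsilon$ with accuracy $\delta/4$, so that $\sigma=4\epsilon/\delta$. A received signal $y=T\phi(u)+z$ satisfies
$$\sup_{v\in B^k}\big|\langle y,\psi(v)\rangle-\sigma\,u\cdot v\big|\le\frac{\delta\sigma}4+\epsilon=\frac{\delta\sigma}2.$$
Let $\Delta(y)$ be any vector that satisfies this inequality in place of $u$, or $0$ if there is none. Two such vectors differ by at most $\delta$. Hence $\mathcal S_\delta(\epsilon)\ge k\ge(1-\eta)n$.

For the upper bound, let $F$ realise $\mathcal N(\epsilon')$ and suppose a modulator exists with $k>\dim F$. Let $x(u)$ be as in (3). Since $\epsilon'<\epsilon$, a partition of unity gives a continuous map $f$ from the sphere of $\mathbb R^k$ to $F$ with $\|Tx(u)-f(u)\|\le\epsilon$. The odd part of $f$ has the same property, and it vanishes somewhere by the Borsuk–Ulam theorem. This contradicts (3). ∎

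### Theorem 3.3 (capacity)

*Proof.* Since $\epsilon_n\le a_n$, it suffices to prove the upper bound with $\epsilon_n$ and the lower bound with $a_n$.

**Part a: Upper bound.** Let $K=TB_X$, and let $M(t)$ be the least number of closed balls of radius $t$ that cover $K$. Then $\mathcal C_T(\epsilon)\le\log M(\epsilon)$.

Fix $q>1$. The part of $K$ inside a ball of radius $qt$ lies in a translate of $2K\cap2qtB_Y$. Let $F$ realise $d=\mathcal N(t/4)$. Each point of $2K\cap2qtB_Y$ is within $t/2$ of the ball of radius $2qt+t/2$ in $F$. By comparison of volumes, that ball is covered by at most $(8q+3)^d$ balls of radius $t/2$. Thus
$$M(t)\le(8q+3)^{\mathcal N(t/4)}M(qt).$$
Iterating this and using (1),
$$\mathcal C_T(\epsilon)\le\frac{\log(8q+3)}{\log q}\int_{\epsilon/(4q)}^\infty\mathcal N(t)\,\frac{dt}t=\frac{\log(8q+3)}{\log q}\sum_n\log^+\frac{4q\,\epsilon_n}{\epsilon}.$$
Choose $q$ so large that the first factor is at most $1+\eta$.

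**Part b: Lower bound.** We superpose codes built at geometrically spaced levels. Let $n(t)=\#\{n:a_n\ge t\}$. Fix $\delta<\frac14$ and put
$$A=A(\kappa,\eta/2,\delta),\qquad q=8A/\delta,\qquad t_j=q^{j+1}\epsilon\quad(j\ge0).$$
For each of the finitely many $j$ with $n(t_j)\ge1$, Theorem 3.1 at level $t_j$ gives a map $\phi_j$ on $B^{k_j}$, where $k_j\ge(1-\eta/2)\,n(t_j)$.

Choose a $4\delta$-separated set $U_j\subset B^{k_j}$ with at least $(4\delta)^{-k_j}$ points. For distinct $u,u'\in U_j$, use (4) with $v=(u-u')/|u-u'|$, together with the bound on $\|T\phi_j\|$. This gives
$$16t_j/q=2\delta t_j/A\le\|T\phi_j(u)-T\phi_j(u')\|\le2t_j.$$

Transmit the vectors $\sum_j2^{-j-1}\phi_j(u_j)\in B_X$, with $u_j\in U_j$. Suppose $j$ is the largest index at which two messages differ, and put $b=q/2\ge2$. The distance between their images is at least
$$8b^j\epsilon-2\epsilon\sum_{i=1}^jb^i\ge4b^j\epsilon>2\epsilon.$$
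Since $n(t)$ is non-increasing, we conclude that
$$\mathcal C_T(\epsilon)\ge\Big(1-\frac\eta2\Big)\log\frac1{4\delta}\sum_jn(t_j)\ge\Big(1-\frac\eta2\Big)\frac{\log(1/(4\delta))}{\log q}\sum_n\log^+\frac{a_n}{q\epsilon}.$$
The constant $A$ grows only like $\log^2(1/\delta)$, so the ratio of logarithms tends to $1$ as $\delta\to0$. A small enough $\delta=\delta(\kappa,\eta)$ completes the proof. ∎

### Corollary 3.2 (duality)

*Proof.* We have $a_n(T^*)\le a_n(T)$. Combine the upper bound of Theorem 3.3 for $T^*$ with the lower bound for $T$, both in terms of approximation numbers and with tolerance $\eta/3$. This gives the first inequality.

By local reflexivity, $Y^{**}$ has cotype 2 with constant $\kappa$, so $T^*$ is $\kappa$-admissible. The second inequality follows from the first, applied to $T^*$, because $\mathcal C_T\le\mathcal C_{T^{**}}$. ∎

### Theorem 3.4 (necessity of cotype 2)

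*Proof.* We use the John ellipsoid of an unconditional sequence, a standard device in the theory of weak cotype [5], [17]. Let $Z$ be $Y$ or $X^*$, and let $z_1,\dots,z_{2n}\in Z$ be unit vectors. Define unit vectors
$$b_i=2^{-n}(\omega_iz_i)_{\omega\in\{\pm1\}^{2n}}\in\ell^2(Z).$$
They are linearly independent, and the norm of $\sum t_ib_i$ does not depend on the signs of the $t_i$. The ellipsoid of maximal volume in the unit ball of their span is unique, and so has the same symmetry. It therefore equals $UB^{2n}$, where $Ue_i=d_ib_i$ with $0<d_i\le1$. By the contraction principle,
$$\mathbb E\|Ug\|^2\le\mathbb E\Big\|\sum_ig_iz_i\Big\|^2.\tag{9}$$

John's theorem gives unit vectors $v_j\in\mathbb R^{2n}$ and positive weights $\lambda_j$ with $\sum\lambda_jv_jv_j^{\mathsf T}=I$ and $\|Ux\|\ge|x\cdot v_j|$ for all $x$. If $P$ is an orthogonal projection of rank at least $n$, taking traces shows that $|Pv_j|^2\ge\frac12$ for some $j$. So $U$ has norm at least $1/\sqrt2$ on every subspace of dimension at least $n$. Hence $a_n(U)\ge1/\sqrt2$.

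Both $\ell^2(X)$ and $\ell^2(Y)$ contain an isometric copy of Euclidean $\mathbb R^{2n}$ that is the range of a projection of norm one.

- If $Z=Y$, let $T$ be this projection on $\ell^2(X)$, followed by $U$. Then $T$ maps the unit ball into $UB^{2n}$.
- If $Z=X^*$, let $T$ be the restriction of $U^*$ to $\ell^2(X)$, followed by the embedding into $\ell^2(Y)$. Then $T^*$ maps the unit ball into $UB^{2n}$.

In both cases $a_n(T)\ge a_n(U)$, so $\sigma\ge1/(\sqrt2A)$.

Take a $\frac34$-separated subset of $B^k$ with at least $(4/3)^k$ points. By (4), its image under $T\phi$ in the first case, or under $T^*\psi$ in the second, is a $\sigma/4$-separated subset of $UB^{2n}$. Apply (G4) to the body $\{x:\|Ux\|\le\sigma/9\}$ and use (9). This gives
$$2n\le CA^2\,\mathbb E\Big\|\sum_{i=1}^{2n}g_iz_i\Big\|^2,$$
which is the cotype 2 inequality for an even number of unit vectors.

Now let $z_i$ be vectors for which each $\|z_i\|^2$ is a positive even integer. Replacing $z_i$ by $\|z_i\|^2$ copies of $z_i/\|z_i\|$ leaves the law of the Gaussian sum unchanged, so the inequality holds for these vectors too. The general case follows by scaling and continuity. ∎
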